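# Permutation Tests for Distributional Treatment Effects beyond the Sharp Null

Claude

*Autonomous unpublished manuscript*

## Abstract

Permutation tests are a common way to look for treatment effects on a whole outcome distribution, and they are increasingly used with trained statistics. Their exactness concerns Fisher's sharp null, whereas the hypothesis of interest is usually that treatment leaves the distribution unchanged. We show that in paired and balanced designs the permutation distribution also calibrates this weaker hypothesis, for the discrepancy over *any* bounded class of functions. With $n$ pairs, it suffices to raise the critical value $q$ by a margin of order $\sqrt{q/n}+1/n$. The guarantee holds in finite samples, has no condition on dimension or complexity, and covers statistics for which Gaussian approximation fails. The order of the margin is optimal. We extend the result to inexact matching with a doubly robust remainder, and show that validity up to $o(n^{-1/2})$ characterises the learnable function classes. The main tool is a dimension-free version of Anderson's inequality for sums with random signs.

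## 1 Introduction

A treatment may help some individuals and harm others without changing the distribution of outcomes. Fawkes et al. (2022) test for distributional effects by permuting trained kernel statistics within matched sets. They prove validity against Fisher's sharp null under exact matching. They remark that the test has to be posed against this null, and they expect approximate validity when matching is inexact.

A rejection of the sharp null shows only that somebody was affected. We ask whether the same test can certify that the *distribution* has changed, and by how much, when the statistic is trained over a very rich class. This paper makes four contributions:

1. We prove that sums of bounded vectors with random signs are approximately log-concave, and approximately satisfy Anderson's inequality, in every normed space (Theorem 1).
2. We deduce that the permutation critical value, plus a margin of optimal order, is a confidence radius for the distributional effect over any bounded function class, under arbitrary effect heterogeneity (Theorem 2 and Proposition 2). The margin can be dropped under a condition that is visible in the permutation distribution (Corollary 1).
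3. We allow inexact matching, with a bias whose leading term is the product of the matching error and the outcome model error (Theorem 3 and Proposition 1).
4. We show that permutation inference is accurate to $o(n^{-1/2})$, for a symmetric convex class and all its subclasses, exactly when the class is learnable (Theorem 4).

### 1.1 Related work

Counterfactual mean embeddings are due to Muandet et al. (2021). Doubly robust tests based on them include Fawkes et al. (2022) and Martinez-Taboada et al. (2023). Zenati and Gretton (2026) and Leman et al. (2026) add learned test locations and deep kernels.

For a difference in means, permutation tests in balanced designs are asymptotically valid for the weak null (Romano, 1990; Ding, 2017). Wu and Ding (2021) and Cohen and Fogarty (2022) treat more general statistics of fixed dimension. Their route is a central limit theorem followed by a comparison of Gaussian laws. We keep the idea of that comparison and dispense with the limit theorem. Sudijono et al. (2026) study the weak null in finite samples, with combinatorial arguments for binary outcomes.

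For infinite classes, the bootstrap central limit theorem requires the Donsker property (Giné and Zinn, 1990). High-dimensional approximations restrict the size of the class (Chernozhukov et al., 2013), even when the critical value is slightly inflated (Deng, 2020). Concentration bounds apply to every class (Bartlett and Mendelson, 2002), but they add a term of order $n^{-1/2}$. This is at least the order of the spread of the permutation distribution, so they do not justify its quantiles. Arlot et al. (2010) obtain dimension-free quantile bounds for vectors symmetric about a common mean, which here corresponds to constant effects. We know of no earlier result that justifies permutation quantiles for arbitrary classes and heterogeneous effects.

Under inexact matching, Berrett et al. (2020) and Pimentel and Huang (2024) control the excess size by a total variation distance. Guo and Rothenhäusler (2023) and Jin (2026) analyse particular matching algorithms with low-dimensional covariates.

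Our proofs use the sequential couplings of Marton (1996) and Dembo (1997), and the entropy approach to Prékopa–Leindler-type inequalities (Lehec, 2013). The closest discrete results are the Brunn–Minkowski inequality of Ollivier and Villani (2012) and the displacement convexity of Gozlan et al. (2014). These concern midpoints in the Hamming graph, whereas we need midpoints in an arbitrary normed space.

## 2 Background and Notation

### 2.1 Causal Set Up

There are $n$ pairs. Unit $j\in\{1,2\}$ of pair $i$ has covariates $X_{ij}$ and potential outcomes $Y_{ij}(1),Y_{ij}(0)$. These are fixed and may lie in any spaces. One unit in each pair is treated. We write $\varepsilon_i=1$ if it is the first and $\varepsilon_i=-1$ otherwise.

As in Rosenbaum (2002), the signs $\varepsilon_i$ are assumed independent. Let
$$\beta_i=\mathbb E\varepsilon_i,\qquad \gamma=\max_i|\beta_i|.$$
Matching is **exact** if $\gamma=0$.

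Exact matching also covers every **balanced design**, in which half of each stratum is treated uniformly at random, independently across strata. Complete randomisation with equal arms is the case of one stratum. To see this, pair treated with control units uniformly at random within strata. Given the unordered pairs, the signs are independent and fair.

### 2.2 Function Classes and Mean Embeddings

Let $\mathcal F$ be any set of functions $f(x,y)$ with $|f|\le 1/2$. We work with vectors indexed by $\mathcal F$, under the norm $\|v\|=\sup_{f\in\mathcal F}|v(f)|$. Let $u_{ij}(a)$ be the vector $f\mapsto f(X_{ij},Y_{ij}(a))$. The distributional effect is
$$\tau=\frac1{2n}\sum_{i,j}\big(u_{ij}(1)-u_{ij}(0)\big),$$
and the **weak null** is $\tau=0$. When each $f$ has the form $g(y)-r(x)$, the weak null holds whenever the two potential outcomes have the same distribution over the $2n$ units.

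Let $V_i$ be the observed treated-minus-control vector in pair $i$, and put $\hat\tau=n^{-1}\sum_iV_i$. Then
$$V_i=\tau_i+\varepsilon_im_i,\qquad \tau_i=\tfrac12\sum_{j}\big(u_{ij}(1)-u_{ij}(0)\big),\qquad m_i=\tfrac12\sum_{a=0,1}\big(u_{i1}(a)-u_{i2}(a)\big).$$
We have $\|V_i\|\le1$, $\|m_i\|\le1$ and $\hat\tau-\tau=n^{-1}\sum_i\varepsilon_im_i$.

**Kernel statistics.** Let $\ell$ be a bounded kernel, and let $\hat r(x)$ be the average of two bounded conditional mean embeddings, one per arm, fitted on separate data. After rescaling, take
$$\mathcal F=\big\{(x,y)\mapsto\langle g,\ell(y,\cdot)-\hat r(x)\rangle:\ \|g\|_{\mathcal H}\le1\big\}.\tag{1}$$
Then $\|\tau\|$ is the maximum mean discrepancy between the potential outcomes. The statistic $\|\hat\tau\|$ is the doubly robust one of Fawkes et al. (2022), with propensity $1/2$.

**Trained statistics.** A union of such classes corresponds to training the kernel on the data being tested. Other choices of $\mathcal F$ give neural network critics, Wasserstein distances and searches over subgroups. Throughout, the supremum over $\mathcal F$ is recomputed for each permutation.

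### 2.3 The Permutation Test

Let $\xi_1,\dots,\xi_n$ be independent fair signs, independent of the data. Permuting within pairs gives the critical value
$$q_\alpha=\min\Big\{t:\ P_\xi\Big(\Big\|\frac1n\sum_i\xi_iV_i\Big\|\le t\Big)\ge1-\alpha\Big\}.$$
The permutation p-value is at most $\alpha$ exactly when $\|\hat\tau\|>q_\alpha$.

Throughout, $L\ge1$ is a free parameter, $\eta=e^{-L}$, and $C$ denotes a universal constant that may change between occurrences.

## 3 An Anderson Inequality for Random Signs

The permuted sum splits as
$$\sum_i\xi_iV_i=\sum_i(\xi_i\varepsilon_i)m_i+\sum_i\xi_i\tau_i.\tag{2}$$
Under exact matching, the first term has the law of the error $n(\hat\tau-\tau)$, and the second is an independent shift. If the first term were Gaussian, the inequality of Anderson (1955) would say that the shift makes its norm stochastically larger.

For random signs that inequality is false, and in a general norm the sum need not be close to Gaussian. The next theorem shows that it nevertheless holds after a small enlargement of the ball.

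**Theorem 1.** *Let $v_1,\dots,v_n$ lie in the unit ball of a normed space. Put $D=\sum_i\xi_iv_i$ and $\sigma=\sup_{\|b\|_2\le1}\|\sum_ib_iv_i\|$. Take $\lambda\in[0,1]$, vectors with $(1-\lambda)w_0+\lambda w_1=0$, and radii $t_0,t_1$ such that*
$$a_j:=P(\|D-w_j\|\le t_j)\ge\eta,\qquad j=0,1.$$
*Let $t=(1-\lambda)t_0+\lambda t_1$ and $s=\max(1,t,\sigma)$. Then*
$$P\big(\|D\|\le t+13L\sqrt s\big)\ge a_0^{1-\lambda}a_1^{\lambda}-2\eta.\tag{3}$$
*In particular, for every vector $w$ and every $t\ge0$,*
$$P(\|D+w\|\le t)\le P\big(\|D\|\le t+13L\sqrt s\big)+2\eta.\tag{4}$$

Neither $n$ nor the dimension appears. When $t$ is at least the median of $\|D\|$, we have $\sigma\le C(t+1)$, so the enlargement has order $L\sqrt{t+1}$.

## 4 Permutation Testing beyond the Sharp Null

### 4.1 Exact matching

The decomposition (2) averages over the assignment, but the test sees only one assignment. A second coupling argument bridges this gap and gives our main result.

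**Theorem 2.** *Suppose matching is exact, and let $0<\alpha\le1/2$. For every $n$, every class $\mathcal F$ and all potential outcomes,*
$$P\big(\|\hat\tau-\tau\|>q_\alpha+C\Delta\big)\le\alpha+\eta,\qquad\text{where}\quad \Delta=L\sqrt{\frac{q_\alpha}{n}}+\frac{L^2}{n}.$$

Rejecting when $\|\hat\tau\|>q_\alpha+C\Delta$ therefore tests the weak null at level $\alpha+\eta$. Taking $\eta=1/n$ costs only logarithmic factors in the margin.

The same event gives intervals $\hat\tau(f)\pm(q_\alpha+C\Delta)$ for all $f$ at once. They remain valid for a function trained on the same data, and they bound the size $\|\tau\|$ of the effect. Under the sharp null, $q_\alpha$ is the exact quantile of the error, so the margin and $\eta$ are the whole price of protection against heterogeneity.

Inequality (3) also limits how much mass the permutation distribution can put just below $q_\alpha$. This gives a guarantee for the unmodified test.

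**Corollary 1.** *Under exact matching, if $\alpha+3\eta\le1/2$, then*
$$P\big(\|\hat\tau-\tau\|>q_\alpha\ \text{ and }\ q_\alpha-q_{1/2}\ge C\Delta/\eta\big)\le\alpha+4\eta.$$

For fixed $\alpha<1/2$, the ordinary paired test thus has asymptotic level $\alpha$ for the weak null whenever
$$\frac{q_\alpha-q_{1/2}}{\sqrt{q_\alpha/n}+1/n}\to\infty\quad\text{in probability}.$$
The class and the population may change with $n$, and the ratio can be computed from the data.

### 4.2 Inexact matching

When the signs are biased, $\hat\tau$ has bias $B=n^{-1}\sum_i\beta_im_i$.

**Theorem 3.** *If $\gamma\le1/4$ and $0<\alpha\le1/2$, then*
$$P\Big(\|\hat\tau-\tau-B\|>q_\alpha+C\Delta+CL\big(\gamma q_\alpha+\sqrt{\gamma/n}\big)\Big)\le\alpha+\eta.$$

The bias has a doubly robust form when the potential outcomes are themselves random.

**Proposition 1.** *Given the covariates and the pairing, suppose that the $\beta_i$ are fixed and that the potential outcomes are independent across pairs. Assume the relevant suprema are measurable. Put $\gamma_e^2=n^{-1}\sum_i\beta_i^2$ and $\gamma_r^2=n^{-1}\sum_i\|\mathbb Em_i\|^2$. Then*
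$$\mathbb E\|B\|\le\gamma_e\gamma_r+2\gamma\,\mathbb E\Big\|\frac1n\sum_i\xi_im_i\Big\|.$$

For the class (1), let $r$ be the average of the two true conditional mean embeddings. Then $\mathbb Em_i=(r-\hat r)(X_{i1})-(r-\hat r)(X_{i2})$, so $\gamma_r$ measures the outcome model error. Also, the last expectation is at most $n^{-1/2}$, and $q_\alpha\le(n\alpha)^{-1/2}$.

For fixed $L$, every correction to $q_\alpha$ is therefore $o_P(n^{-1/2})$ once $\gamma\to0$ and $\gamma_e\gamma_r=o(n^{-1/2})$. A total variation argument would need $\gamma_e=o(n^{-1/2})$ on its own.

### 4.3 A characterisation by learnability

We now allow any balanced design on $2n$ units, and compute $q_\alpha$ from all permutations within strata. For one stratum this is the usual two-sample permutation test. For a class of functions of the outcome, define
$$\mathcal R(k)=\sup_{y_1,\dots,y_k}\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{j\le k}\xi_jf(y_j)\Big|.$$
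The class is **learnable** if $\mathcal R(k)=o(k)$. Up to measurability, this is the uniform Glivenko–Cantelli property (Alon et al., 1997). Passing to the symmetric convex hull changes neither $\mathcal R$ nor the norm.

**Theorem 4.** *Let $\mathcal F$ be symmetric and convex, and fix $0<\alpha<1/2$. Then $\mathcal F$ is learnable if and only if, for every $c>0$,*
$$\limsup_{n\to\infty}\ \sup\ P\big(\|\hat\tau-\tau\|>q_\alpha+c/\sqrt n\big)\le\alpha.$$
*The supremum is over populations, balanced designs, and the subclass of $\mathcal F$ used to define the norm. If $\mathcal F$ is not learnable, the bound already fails for paired designs under the weak null.*

Learnability is much weaker than what a central limit theorem requires. For example, bounded Lipschitz functions on $[0,1]^d$ are learnable for every $d$, but are not Donsker under the uniform law for $d\ge3$.

## 5 Examples

### 5.1 The margin cannot be reduced

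Let outcomes lie in the $\ell_1$ ball of radius $1/2$ in $\mathbb R^k$, with basis vectors $e_i$. Take $\mathcal F=\{\langle s,\cdot\rangle:s\in\{\pm1\}^k\}$, so the norm is $\ell_1$. For $i\le k$, give the first unit of pair $i$ the outcomes
$$Y_{i1}(1)=\tfrac14e_i+\tfrac18\big(e_i-\tfrac1k\mathbf 1\big),\qquad Y_{i1}(0)=\tfrac14e_i-\tfrac18\big(e_i-\tfrac1k\mathbf 1\big).$$
All other potential outcomes are zero, and matching is exact. Then $\tau=0$.

**Proposition 2.** *For fixed $\alpha\in(0,1/2]$ and $c\ge0$, and any sequence $n\ge k\to\infty$,*
$$\liminf P\big(\|\hat\tau\|>q_\alpha+c\sqrt{q_\alpha/n}\big)\ge\Phi(-6c),$$
*where $\Phi$ is the standard normal distribution function.*

With a margin of smaller order, the limiting size is therefore at least $1/2$ at every nominal level. Here $q_\alpha$ has order $k/n$, so the term $\sqrt{q_\alpha/n}$ is needed at every scale of $q_\alpha$.

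### 5.2 Gaussian calibration can fail

Keep the same norm, and let $n=km$ with $m$ odd. For each $c\le k$, take $m$ exactly matched pairs whose outcomes are $e_c/2$ and $0$ regardless of treatment.

**Proposition 3.** *Suppose $m\to\infty$ and $m=o(n^{1/3})$. For fixed $L$ and $\alpha$, the margin in Theorem 2 is $o(n^{-1/2})$. If the signs $\xi_i$ in the definition of $q_\alpha$ are replaced by standard normal multipliers, the size tends to one, even after adding any $O(n^{-1/2})$ margin.*

Theorem 2 thus operates at a precision that Gaussian approximation does not reach.

## 6 Conclusion

In paired and balanced designs, the permutation distribution supports inference about distributional effects under arbitrary heterogeneity, however rich the class over which the statistic is trained. The required correction has order $\sqrt{q_\alpha/n}+1/n$, and inexact matching adds a doubly robust remainder.

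The results have four limits. They concern the effect among the units studied. They rely on equal allocation, without which the unstudentised test can fail even for scalar outcomes (Romano, 1990). They assume independence across pairs, which a matching algorithm that uses the treatment labels may violate (Pimentel and Huang, 2024). Finally, we have not evaluated the universal constant $C$.

## References

- Alon, N., Ben-David, S., Cesa-Bianchi, N. and Haussler, D. (1997). Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM*.
- Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. AMS*.
- Arlot, S., Blanchard, G. and Roquain, E. (2010). Some nonasymptotic results on resampling in high dimension, I. *Ann. Statist.*
- Bartlett, P. and Mendelson, S. (2002). Rademacher and Gaussian complexities. *JMLR*.
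- Berrett, T., Wang, Y., Barber, R. and Samworth, R. (2020). The conditional permutation test for independence while controlling for confounders. *JRSS B*.
- Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.*
- Cohen, P. and Fogarty, C. (2022). Gaussian prepivoting for finite population causal inference. *JRSS B*.
- Dembo, A. (1997). Information inequalities and concentration of measure. *Ann. Probab.*
- Deng, H. (2020). Slightly conservative bootstrap for maxima of sums. arXiv preprint.
- Ding, P. (2017). A paradox from randomization-based causal inference. *Statist. Sci.*
- Fawkes, J., Hu, R., Evans, R. and Sejdinovic, D. (2022). Doubly robust kernel statistics for testing distributional treatment effects. arXiv:2212.04922.
- Freedman, D. (1975). On tail probabilities for martingales. *Ann. Probab.*
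- Giné, E. and Zinn, J. (1990). Bootstrapping general empirical measures. *Ann. Probab.*
- Gozlan, N., Roberto, C., Samson, P.-M. and Tetali, P. (2014). Displacement convexity of entropy and related inequalities on graphs. *Probab. Theory Related Fields*.
- Guo, K. and Rothenhäusler, D. (2023). On the statistical role of inexact matching in observational studies. *Biometrika*.
- Jin, Y. (2026). When does inexact matching ensure balance and inference without adjustment? arXiv:2610.10873.
- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
- Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Ann. IHP Probab. Stat.*
- Leman, R., Bozkurt, B., Tanji, S., Gretton, A. and Zenati, H. (2026). Doubly robust deep kernel tests for structured outcomes. arXiv:2610.37227.
- Martinez-Taboada, D., Ramdas, A. and Kennedy, E. (2023). An efficient doubly-robust test for the kernel treatment effect. *NeurIPS*.
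- Marton, K. (1996). A measure concentration inequality for contracting Markov chains. *GAFA*.
- Muandet, K., Kanagawa, M., Saengkyongam, S. and Marukatat, S. (2021). Counterfactual mean embeddings. *JMLR*.
- Ollivier, Y. and Villani, C. (2012). A curved Brunn–Minkowski inequality on the discrete hypercube. *SIAM J. Discrete Math.*
- Pimentel, S. and Huang, Y. (2024). Covariate-adaptive randomization inference in matched designs. *JRSS B*.
- Romano, J. (1990). On the behavior of randomization tests without a group invariance assumption. *JASA*.
- Rosenbaum, P. (2002). *Observational Studies*. Springer.
- Sudijono, T., Dobriban, E. and Tchetgen Tchetgen, E. (2026). On the validity of Fisher randomization tests under the weak null. arXiv:2611.24821.
- Wu, J. and Ding, P. (2021). Randomization tests for weak null hypotheses in randomized experiments. *JASA*.
- Zenati, H. and Gretton, A. (2026). Semiparametric efficient test for interpretable distributional treatment effects. arXiv:2605.08034.

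## A Proofs

### A.1 Preliminaries

A *norming functional* of $w$ is a linear functional $\phi$ of norm at most one with $\phi(w)=\|w\|$. Let $D$ and $\sigma$ be defined as in Theorem 1. We use four standard facts. The first two hold for vectors $v_i$ of any length, and are in Ledoux and Talagrand (1991, Chapter 4).

- **(F1)** By contraction, $\mathbb E\|\sum_ic_i\xi_iv_i\|\le\max_i|c_i|\,\mathbb E\|D\|$. By Khintchine's inequality, $\sigma\le C\,\mathbb E\|D\|$.
- **(F2)** If $M$ is a median of $\|D\|$, then $P(|\|D\|-M|>x)\le4e^{-x^2/(8\sigma^2)}$. Hence $\mathbb E\|D\|\le M+C\sigma$ and $P(\|D\|>C\sqrt L\,\mathbb E\|D\|)\le\eta$.
- **(F3)** If $\|v_i\|\le1$ and $P(\|D\|\le t)\ge1/2$, then $\sigma+\mathbb E\|D\|\le C(t+1)$. Indeed, for a unit functional $\phi$, the Berry–Esseen theorem gives $1/2\le P(|\phi(D)|\le t)\le C(t+1)/(\sum_i\phi(v_i)^2)^{1/2}$. This bounds $\sigma$, and (F2) then bounds the mean.
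- **(F4)** Let $N$ be the final value of a martingale started at zero, with increments bounded by $2$ and predictable variation $\langle N\rangle$. Then $P(N>\sqrt{2KL}+2L,\ \langle N\rangle\le K)\le\eta$ for every $K\ge0$ (Freedman, 1975).

**Lemma 1.** *Let $\nu$ be a product law on $\{\pm1\}^n$ with means $\beta_i$, and let $\nu(A)\ge\eta$. For $x\sim\nu(\cdot\mid A)$, put $p_i=\mathbb E[x_i\mid x_{<i}]$ and $h=p-\beta$. Then*
$$\mathbb E\|h\|_2^2\le4L,\qquad P(\|h\|_2^2>12L)\le\eta,\qquad\mathbb E\big(\|h\|_2-4\sqrt L\big)_+\le\eta.$$

*Proof.* Let $P_i$ be the law of $x_i$ given $x_{<i}$. Its total variation distance from $\nu_i$ is $|h_i|/2$, so
$$\sum_{y=\pm1}\sqrt{P_i(y)\nu_i(y)}\le\sqrt{1-h_i^2/4}\le e^{-h_i^2/8}.$$
Thus $\prod_{i\le k}e^{h_i^2/8}\sqrt{\nu_i(x_i)/P_i(x_i)}$ is a supermartingale in $k$. Since $\prod_{i\le n}\nu_i(x_i)/P_i(x_i)=\nu(A)$, we get $\mathbb Ee^{\|h\|_2^2/8}\le e^{L/2}$.

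Jensen's and Markov's inequalities give the first two claims. The third follows from $\int_{4\sqrt L}^\infty e^{L/2-y^2/8}\,dy\le e^{-3L/2}$. ∎

### A.2 Proof of Theorem 1

Write $D(x)=\sum_ix_iv_i$ for $x\in\mathbb R^n$. Let $\mu$ be uniform on $\{\pm1\}^n$, and let $A_j=\{x\in\{\pm1\}^n:\|D(x)-w_j\|\le t_j\}$. Put
$$\delta=\frac1{2\sqrt s},\qquad H=(1-\lambda)\log\frac1{a_0}+\lambda\log\frac1{a_1}.$$
We construct a random sign vector $z$, with relative entropy at most $H$, such that $(1-\delta)z$ is close to an average of points of $A_0$ and $A_1$.

**Step 1: the coupling.** Draw $J\in\{0,1\}$ with $P(J=1)=\lambda$. Suppose $x_{<i}$ and $z_{<i}$ have been constructed. Let $P_i$ be the law of the $i$th coordinate of a uniform point of $A_J$, given that its earlier coordinates are $x_{<i}$. Let $p_i$ be its mean. Define
$$Q_i=\mathbb E[P_i\mid z_{<i}],\qquad b_i=\mathbb E[p_i\mid z_{<i}],\qquad c_i=\min\Big\{1-\delta,\ \min_{y:\,Q_i(y)>0}\frac{P_i(y)}{Q_i(y)}\Big\}.$$
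Draw $z_i\sim Q_i$ using fresh randomness. With probability $c_i$, set $x_i=z_i$. Otherwise draw $x_i$ from $(P_i-c_iQ_i)/(1-c_i)$.

Given $(J,x_{<i},z_{<i})$, the sign $x_i$ has law $P_i$. So $x$ is uniform on $A_J$ given $J$.

Each $Q_i$ depends only on $z_{<i}$. Hence $z_{\ge i}$ is independent of $(J,x_{<i})$ given $z_{<i}$, for every $i$. In particular, $J$ is independent of $z$, and $b=\mathbb E[p\mid z]$. With $\bar c_i=\mathbb E[c_i\mid z_{<i}]$, we also obtain
$$\mathbb E[x_i\mid z]=\mathbb E[x_i\mid z_{\le i}]=b_i+\bar c_i(z_i-b_i).$$
Equivalently,
$$\mathbb E[x\mid z]=(1-\delta)z+\delta b-d,\qquad d_i=(1-\delta-\bar c_i)(z_i-b_i).$$

Since $J$ is independent of $z$, we have $\mathbb E[w_J\mid z]=0$ and $\mathbb E[t_J\mid z]=t$. Convexity of the norm gives $\|D(\mathbb E[x\mid z])\|\le t$. Therefore
$$(1-\delta)\|D(z)\|\le t+\delta\sigma\|b\|_2+\|d\|_1.\tag{5}$$

**Step 2: entropy controls $d$.** Let $\Gamma=\sum_i\mathbb E\,\mathrm{KL}(P_i\|Q_i)$. Because $Q_i=\mathbb E[P_i\mid z_{<i}]$,
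$$\mathbb E\,\mathrm{KL}(P_i\|\mu_i)=\mathbb E\,\mathrm{KL}(P_i\|Q_i)+\mathbb E\,\mathrm{KL}(Q_i\|\mu_i).$$
Summing over $i$ and using the chain rule gives
$$H=\Gamma+\mathrm{KL}(\mathrm{Law}(z)\,\|\,\mu).\tag{6}$$

Next, $\mathbb E[|z_i-b_i|\mid z_{<i}]=1-b_i^2$, so $\mathbb E|d_i|=\mathbb E[(1-\delta-c_i)(1-b_i^2)]$. If $c_i<1-\delta$, then $c_i=P_i(y)/Q_i(y)$ for some $y$. In that case
$$1-\delta-c_i\le\frac{(1-c_i)^2}{4\delta},\qquad1-b_i^2\le4Q_i(y),\qquad Q_i(y)(1-c_i)^2\le2\,\mathrm{KL}(P_i\|Q_i).$$
The last inequality holds because $c\log c-c+1$ is nonnegative for all $c\ge0$, and is at least $(1-c)^2/2$ on $[0,1]$. Combining these bounds,
$$\mathbb E\|d\|_1\le2\Gamma/\delta.\tag{7}$$

**Step 3: from entropy to probability.** Define
$$g(z)=\big[(1-\delta)\|D(z)\|-t-4\delta\sigma\sqrt L\big]_+.$$
By (5), $g(z)\le\|d\|_1+\delta\sigma(\|b\|_2-4\sqrt L)_+$. Since $b=\mathbb E[p\mid z]$, Jensen's inequality and Lemma 1, applied given $J$, yield $\mathbb E(\|b\|_2-4\sqrt L)_+\le\eta$. With (7) and $\delta^2\sigma\le1$, this gives $(\delta/2)\,\mathbb Eg(z)\le\Gamma+\eta$.

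The Gibbs variational inequality and (6) now imply
$$\log\mathbb E_\mu e^{-\delta g/2}\ge-\frac\delta2\,\mathbb Eg(z)-\mathrm{KL}(\mathrm{Law}(z)\,\|\,\mu)\ge-H-\eta.$$
On the other hand, $\mathbb E_\mu e^{-\delta g/2}\le\mu(g\le2L/\delta)+\eta$. Hence $\mu(g\le2L/\delta)\ge e^{-H}-2\eta$. On this event, since $\delta\le1/2$,
$$\|D\|\le t+2\delta t+8\delta\sigma\sqrt L+\frac{4L}\delta\le t+13L\sqrt s.$$
This proves (3).

For (4), take $\lambda=1/2$, $w_0=-w$, $w_1=w$ and $t_0=t_1=t$. By symmetry, $a_0=a_1$. If this common value is below $\eta$, then (4) is trivial. ∎

### A.3 Proof of Theorems 2 and 3

Theorem 2 is the case $\gamma=0$ of Theorem 3. Let $\nu$ be the law of $\varepsilon$, and write
$$D(x)=\sum_ix_im_i,\qquad W(x,\xi)=\sum_i\xi_i(\tau_i+x_im_i),\qquad\rho=\mathbb E\|D(\xi)\|.$$
Let $\sigma\le C\rho$ be the quantity in Theorem 1 for the vectors $m_i$. Define the increasing function
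$$M(t)=L\big(\sqrt t+\gamma t+\sqrt{\gamma n}\big)+L^2.$$

Regard $q_\alpha$ as a function of the assignment. Let $t$ be the smallest number for which $A=\{nq_\alpha\le t\}$ has $\nu(A)\ge\eta$. Then
$$\nu(nq_\alpha<t)<\eta,\qquad P_\xi(\|W(x,\xi)\|\le t)\ge1-\alpha\quad\text{for all }x\in A.\tag{8}$$

**Step 1: coupling $A$ to a fair assignment.** Let $z$ be fair signs and $U_1,\dots,U_n$ uniform on $[0,1]$, all independent of each other and of $\xi$. Build $x\sim\nu(\cdot\mid A)$ sequentially, with $p$ and $h$ as in Lemma 1. Set $x_i=\operatorname{sign}(p_i)$ if $U_i<|p_i|$, and $x_i=z_i$ otherwise. This gives $x_i$ the required conditional mean $p_i$.

Define $y_i=\mathbb E[z_i-x_i\mid z,U_{<i}]=|p_i|z_i-p_i$. Then
$$|y_i|\le2\gamma+2|h_i|,\qquad\mathbb E[(z_i-x_i)^2\mid z,U_{<i}]\le4|p_i|.$$
For $\delta>0$, let $y'$ be $y$ with each coordinate clipped to $[-2\gamma-2\delta,\,2\gamma+2\delta]$. Since $|y_i-y_i'|\le2(|h_i|-\delta)_+\le h_i^2/(2\delta)$,
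$$\Big\|\sum_iy_i\xi_im_i\Big\|\le\Big\|\sum_iy_i'\xi_im_i\Big\|+\frac{\|h\|_2^2}{2\delta}.\tag{9}$$
The vector $y'$ is independent of $\xi$. By (F1), the first term on the right has mean over $\xi$ at most $(2\gamma+2\delta)\rho$.

**Step 2: the bound $\rho\le C(t+L)$.** The sign vectors $(z_i\xi_i)$ and $(\xi_i)$ are independent and fair. Thus $W(z,\xi)$ is a copy of $D(\xi)$ plus an independent centred vector, and $\rho\le\mathbb E\|W(z,\xi)\|$.

The map $W$ is affine in its first argument, and $z=\mathbb E[x+y\mid z]$. Therefore
$$\rho\le\mathbb E\|W(x,\xi)\|+\mathbb E\Big\|\sum_iy_i\xi_im_i\Big\|\le C(t+1)+(2\gamma+2\delta)\rho+\frac{2L}\delta,$$
by (8), (F3), (9) and Lemma 1. Taking $\delta=1/8$ and using $\gamma\le1/4$ gives $\rho\le C(t+L)$.

**Step 3: comparing the permuted sums.** Let $\phi$ be a norming functional of $W(z,\xi)$, chosen as a function of $(z,\xi)$. Then
$$\|W(z,\xi)\|\le\|W(x,\xi)\|+N+\Big\|\sum_iy_i\xi_im_i\Big\|,\qquad N=\sum_i(z_i-x_i-y_i)\,\xi_i\,\phi(m_i).$$
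Given $(z,\xi)$, the partial sums of $N$ form a martingale in $U_1,\dots,U_n$, with increments bounded by $2$. Since $|\phi(m_i)|\le1$,
$$\langle N\rangle\le4\sum_i|p_i|\phi(m_i)^2\le4\gamma n+4\sigma\|h\|_2.$$

Now take $\delta=(\rho+1)^{-1/2}$ in (9). By Lemma 1, (F4) and (F2), the following hold outside an event of probability at most $3\eta$:
$$\|h\|_2^2\le12L,\qquad N\le CL\big(\sqrt{\gamma n}+\sqrt{\rho+1}\big),\qquad\Big\|\sum_iy_i'\xi_im_i\Big\|\le C\sqrt L\,\big(\gamma\rho+\sqrt\rho\big).$$
Together with (8) and Step 2, this gives
$$P(\|W(z,\xi)\|\le t')\ge1-\alpha-3\eta,\qquad t'=t+CM(t).$$

**Step 4: removing the shift.** Condition on $\xi$ and apply (4) with $w=\sum_i\xi_i\tau_i$. The enlargement is at most $CM(t)$, because $\sigma\le C(t+L)$ and
$$L\sqrt{t'}\le L\sqrt t+\tfrac12L^2+\tfrac12(t'-t).$$
Averaging over $\xi$, we conclude that for fair signs $z$,
$$P\big(\|D(z)\|\le t+CM(t)\big)\ge1-\alpha-5\eta.\tag{10}$$

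**Step 5: returning to the actual assignment.** Given $\varepsilon$, draw new independent signs $z_i$ with means $(\varepsilon_i-\beta_i)/(1+\gamma)$. Unconditionally they are independent and fair. Given $\varepsilon$, each has variance at most $1-(1-\gamma)^2/(1+\gamma)^2\le4\gamma$.

If $\phi$ is a norming functional of $D(\varepsilon-\beta)$, then
$$\frac{\|D(\varepsilon-\beta)\|}{1+\gamma}\le\|D(z)\|+\sum_i\big(\mathbb E[z_i\mid\varepsilon]-z_i\big)\phi(m_i).$$
By (F4), the last sum is at most $\sqrt{8\gamma nL}+2L$ with probability at least $1-\eta$. So (10) gives
$$P\big(\|D(\varepsilon-\beta)\|>t+CM(t)\big)\le\alpha+6\eta.$$

Finally, $D(\varepsilon-\beta)=n(\hat\tau-\tau-B)$, and by (8) we have $t\le nq_\alpha$ except with probability $\eta$. Hence
$$P\big(\|\hat\tau-\tau-B\|>q_\alpha+CM(nq_\alpha)/n\big)\le\alpha+7\eta.$$
Replacing $L$ by $L+\log7\le3L$ completes the proof. ∎

### A.4 Proof of Corollary 1

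Fix the data. Apply (3) with $v_i=V_i$, $w_0=w_1=0$, $t_0=nq_\alpha$, $t_1=nq_{1/2}$ and $\lambda=\eta$. By (F3), $s\le C(nq_\alpha+1)$. Also $a_0^{1-\eta}a_1^\eta\ge(1-\alpha)2^{-\eta}\ge1-\alpha-\eta$. Thus, for a universal $C_1$,
$$q_{\alpha+3\eta}\le q_\alpha-\eta\,(q_\alpha-q_{1/2})+C_1\Delta.$$
Let $C_2$ be the constant of Theorem 2. If $q_\alpha-q_{1/2}\ge(C_1+C_2)\Delta/\eta$, then $q_{\alpha+3\eta}+C_2\Delta\le q_\alpha$. The margin at level $\alpha+3\eta$ is no larger than the margin at level $\alpha$. Theorem 2 at level $\alpha+3\eta$ now gives the claim. ∎

### A.5 Proof of Proposition 1

Write $nB=\sum_i\beta_i\mathbb Em_i+\sum_i\beta_i(m_i-\mathbb Em_i)$. The first sum has norm at most $n\gamma_e\gamma_r$, by the Cauchy–Schwarz inequality. By symmetrisation and (F1), the second has expected norm at most $2\gamma\,\mathbb E\|\sum_i\xi_im_i\|$. ∎

### A.6 Proof of Theorem 4

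**Sufficiency.** Index units by $j\le2n$, with $\varepsilon_j=1$ for treatment and $-1$ for control. The observed vector of unit $j$ is $\bar u_j+\varepsilon_jd_j$, where $\bar u_j=(u_j(1)+u_j(0))/2$ and $d_j=(u_j(1)-u_j(0))/2$.

Put $D(\varepsilon)=\sum_j\varepsilon_j\bar u_j=n(\hat\tau-\tau)$. For an independent assignment $\varepsilon'$, the permuted sum is
$$W(\varepsilon,\varepsilon')=D(\varepsilon')+\sum_j\varepsilon_j\varepsilon_j'd_j.$$

Represent $\varepsilon'$ by a random pairing and fair signs, as in Section 2.1. Any sum over units then splits into two sums with independent fair signs, one over the first members of the pairs and one over the second. For each fixed $\varepsilon$ and each set $I$ of at most $k$ units, this gives
$$\mathbb E_{\varepsilon'}\|W(\varepsilon,\varepsilon')\|\le2\mathcal R(n),\qquad\mathbb E_{\varepsilon'}\Big\|\sum_{j\in I}\varepsilon_j\varepsilon_j'd_j\Big\|\le2\mathcal R(k).\tag{11}$$
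Define $t$ and $A$ as in A.3. Markov's inequality gives $t\le2\mathcal R(n)/\alpha$.

Consider the Hamming distance from $\varepsilon$ to $A$, and reveal the labels one at a time. The Doob martingale has increments bounded by $2$, since the two possible continuations at each step can be coupled by one swap. By Azuma's inequality and $P(A)\ge\eta$, the distance has mean at most $4\sqrt{nL}$. A second application shows that it exceeds $k=\lceil8\sqrt{nL}\rceil$ with probability at most $\eta$.

Compare $\varepsilon$ with its nearest point in $A$. By (11) and Markov's inequality,
$$P(\|W(\varepsilon,\varepsilon')\|\le t')\ge1-\alpha-2\eta,\qquad t'=t+4\mathcal R(k)/\eta.$$

Now condition on $\zeta=(\varepsilon_j\varepsilon_j')_j$, which fixes the shift. Given $\zeta$, the vector $\varepsilon'$ is uniform subject to being balanced on both $\{\zeta=1\}$ and $\{\zeta=-1\}$ within every stratum. This is again a balanced design.

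Condition further on its random pairing. Then $D(\varepsilon')$ is a sum of $n$ vectors of norm at most one with independent fair signs, and $\sigma\le\sqrt n$. Applying (4) and averaging gives
$$P\Big(\|D(\varepsilon')\|>t'+13L\sqrt{\max(t',\sqrt n)}\Big)\le\alpha+4\eta.$$
For fixed $\eta$, learnability makes this radius $t+o(\sqrt n)$, uniformly over populations, designs and subclasses. Since $P(nq_\alpha<t)<\eta$, the limit superior in the theorem is at most $\alpha+5\eta$. Now let $\eta\to0$.

**Necessity.** A bounded class whose fat-shattering dimension is finite at every scale has $\mathcal R(k)=o(k)$, by the covering bounds of Alon et al. (1997). So if $\mathcal F$ is not learnable, there is $c_0>0$ with the following property. For every $N$ there are points $y_1,\dots,y_N$, numbers $r_j$, and functions $f_s\in\mathcal F$ indexed by $s\in\{\pm1\}^N$, such that $s_j(f_s(y_j)-r_j)\ge c_0$ for all $j$.

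For $a\in\mathbb R^N$ with sign vector $s$, the function $f=(f_s-f_{-s})/2\in\mathcal F$ satisfies $\sum_ja_jf(y_j)\ge c_0\|a\|_1$. By convex separation, the restriction of $\mathcal F$ to these points contains $[-c_0,c_0]^N$.

Take $N=2n+1$. A subclass of $\mathcal F$ then reproduces the example of Section 5.1 with $k=n$, scaled by $c_0$. By (12) below, the probability in the theorem has limit inferior at least $\Phi(-8c/c_0)$. This exceeds $\alpha$ for small $c$. ∎

### A.7 Proof of Proposition 2

For $i\le k$ we have $m_i=e_i/4$ and $\tau_i=(e_i-\mathbf 1/k)/8$. Hence $n\|\hat\tau\|=k/4$.

Let $\bar\xi=k^{-1}\sum_{i\le k}\xi_i$. Coordinate $j$ of $\sum_i\xi_iV_i$ is $\xi_j\varepsilon_j/4+(\xi_j-\bar\xi)/8$. The second term is no larger in absolute value than the first, so
$$\Big\|\sum_i\xi_iV_i\Big\|=\frac k4+\frac18\sum_{j\le k}\varepsilon_j-\frac{\bar\xi}8\sum_{j\le k}\xi_j\varepsilon_j.$$
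By the Cauchy–Schwarz inequality, the last term has expected absolute value at most $1/8$. Markov's inequality then gives
$$n\big(\|\hat\tau\|-q_\alpha\big)\ge-\frac18\sum_{j\le k}\varepsilon_j-\frac1{8\alpha}.\tag{12}$$
Also $nq_\alpha\le k/2$, since $\|V_i\|\le1/2$. By the central limit theorem, the limit inferior in the proposition is at least $\Phi(-8c/\sqrt2)\ge\Phi(-6c)$. ∎

### A.8 Proof of Proposition 3

Let $S_m$ be a sum of $m$ fair signs, and let $G$ be standard normal. Both $2n\|\hat\tau\|$ and its permuted version are sums of $k$ independent copies of $|S_m|$. Hence $q_\alpha=O(m^{-1/2})\to0$, which gives the first claim.

The normal multiplier version is a sum of $k$ independent copies of $\sqrt m\,|G|$. Both sums have variance at most $n$. For odd $m$, Stirling's formula gives
$$\mathbb E|S_m|=\frac{m}{2^{m-1}}\binom{m-1}{(m-1)/2}=\sqrt{\frac{2m}\pi}\Big(1+\frac1{4m}+O(m^{-2})\Big).$$
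The first sum therefore has the larger mean, by $(1+o(1))\,n/\sqrt{8\pi m^3}$. This gap is of larger order than $\sqrt n$, and Chebyshev's inequality completes the proof. ∎
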